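# Minimax Sequential Treatment Allocation for Every Bounded Functional on a Dominated Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy maker assigns $n$ sequentially arriving individuals to $K$ treatments, which are ranked by a functional of their outcome distributions. In the absence of covariates, we determine the minimax regret up to universal constants for every bounded functional, every dominated class of distributions, and all $n$ and $K$. No continuity or convexity is assumed. The answer is expressed through the sample size of a one-sided test on a single treatment, and an index policy attains it. It follows that $\sqrt n$ regret is attainable exactly when the functional is uniformly $\sqrt n$-estimable, although estimation risk does not determine regret in general. A similar formula holds for treatment-specific dominated classes on which the functional ranges over a common interval. With covariates, in any dominated model and for fixed $K$, regret can be sublinear if and only if the conditional functional is uniformly consistently estimable in $L^1$. We obtain the exact order in $n$ when a polynomial estimation rate is stable under reweighting of the covariates.

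**JEL Classification:** C14, C18, C44.

**Keywords:** Sequential Treatment Allocation, Distributional Targets, Minimax Regret, Index Policies, Functional Estimation.

## 1 Introduction

A treatment program is often judged by its effect on poverty, inequality or risk. How much does it cost to learn which treatment is best by such a criterion? Kock, Preinerstorfer and Veliyev (2018), henceforth KPV, showed that regret of order about $\sqrt{Kn}$ suffices if the criterion $\mathsf T$ satisfies a Lipschitz condition in the supremum distance between distribution functions. Many criteria do not satisfy it. Examples are the lowest outcome, quantiles at which the density may vanish, and concentration measures based on densities. Even a Lipschitz functional may permit much smaller regret on a particular class $\mathscr D$ of distributions.

We answer the question for each pair $(\mathsf T,\mathscr D)$. Section 2 defines a *screening cost* $\Gamma(\delta)$ in terms of fixed-sample tests on one treatment. Theorems 3.1 and 3.2 show that, if $\mathsf T$ is bounded and $\mathscr D$ is dominated, the minimax regret satisfies

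$$\frac1{2000}\inf_{\delta>0}\{n\delta+K\Gamma(\delta)\}\;\le\; R^*(n,K)\;\le\; 96\inf_{\delta>0}\{n\delta+K\Gamma(\delta)\}\tag{1}$$

for all $n\ge1$ and $K\ge2$. Under the same conditions this has three consequences.

1. For $n\ge K$, a problem with $K$ treatments is, up to constants, as hard as $K$ two-treatment problems with $n/K$ individuals each.
2. A minimax estimation rate $m^{-a}(\log m)^b$ with $0<a<1$ gives the exact order of the regret, including the logarithm and the dependence on $K$ (Theorem 3.5).
3. The restriction $a<1$ is needed. Two functionals with identical estimation risk can have regret of order $K$ and $K\log(2n/K)$, respectively (Example A.2).

Theorem 3.6 covers treatments with different dominated classes, provided that $\mathsf T$ ranges over the same interval on each.

With covariates, Theorem 5.1 shows that in every dominated conditional model the regret per individual is at least the $L^1$ estimation risk, up to a logarithmic factor. For convex dominated $\mathscr D$ and uniform covariates, this identifies the Borel functionals that can be learned under KPV's Hölder condition: they are the uniformly continuous ones (Corollary 5.2). The results with covariates are less complete than (1). They do not determine the dependence on $K$, they do not cover margin conditions, and the exact order in $n$ needs an additional assumption. Computation is not addressed in this paper.

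### 1.1 Related literature

The closest work is KPV. Its published version (Kock et al., 2022) adds a policy based on MOSS (Audibert and Bubeck, 2009), and covariates are treated further in Kock et al. (2020). Both keep the Lipschitz condition. Cassel et al. (2018) impose a modulus of continuity and study a path-dependent regret. Tran-Thanh and Yu (2014) give upper bounds for best-arm identification when the functional has an estimator with a known tail bound. Bubeck et al. (2013) obtain matching polynomial rates for the mean under moment conditions, and Dey et al. (2026) study prospect-theoretic targets. These results give sufficient conditions or concern particular models.

The decision-estimation coefficient (Foster et al., 2021) applies to general interactive problems. Its upper and lower bounds differ by an estimation complexity of the model. Chen et al. (2024) reduce this gap to a polynomial one for convex models. We use the product structure of the allocation problem to obtain bounds that match up to universal constants.

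Several of our tools have well-known origins.

- Comparing each arm with a falling standard goes back to Gittins (1979) and Weber (1992) in the Bayesian problem.
- Conditioning on the lowest index of the best arm is the MOSS argument, as presented by Lattimore and Szepesvári (2020, Chapter 9).
- Embedding a testing problem among simulated arms is used by Even-Dar et al. (2002).
- Corollary A.1 is an allocation counterpart of Donoho and Liu (1991).
- Theorem 4.2 adapts Simchi-Levi and Xu (2022), who build on Abe and Long (1999) and Foster and Rakhlin (2020).

Finally, Yang (1999) showed that classification is as hard as regression over sufficiently rich classes. Theorem 5.1 needs no richness condition.

## 2 Allocation without covariates

### 2.1 Notation

Outcomes take values in a measurable space $\mathcal Y$. A class of distributions is *dominated* if all its members have densities with respect to one $\sigma$-finite measure. We write $\mathbb E_F$ and $\mathbb P_F$ for i.i.d. sampling from $F$. Tests, stopping times and policies may be randomized. The letters $c,C$ denote positive constants, which are universal unless stated otherwise, and $A\asymp B$ means $cB\le A\le CB$.

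### 2.2 Setup

Let $\mathscr D$ be a non-empty class of distributions on $\mathcal Y$ and let $\mathsf T:\mathscr D\to[0,1]$ be any map. A bounded functional can be rescaled to this range. Let $V$ be the closure of $\mathsf T(\mathscr D)$.

Treatment $i\in\{1,\dots,K\}$ has outcome distribution $F^i\in\mathscr D$. Individuals are independent, and only the outcome of the assigned treatment is observed. Equivalently, the treatments have independent i.i.d. outcome sequences, and each assignment reveals the next element of one sequence (Lattimore and Szepesvári, 2020, Section 4.6). We use this representation throughout.

A policy $\pi$ chooses each assignment from past observations and may depend on $n$. If it assigns treatment $i$ to $S_i$ of the $n$ individuals, its regret is

$$R_n(\pi)=\sum_{i=1}^K\Delta_iS_i,\qquad \Delta_i=\max_j\mathsf T(F^j)-\mathsf T(F^i).$$

The minimax regret is $R^*(n,K)=\inf_\pi\sup_{F^1,\dots,F^K\in\mathscr D}\mathbb E R_n(\pi)$.

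**Definition 2.1.** Let $\delta>0$, $v\in V$ and $s\le v-\delta$. An *$(s,v,\delta)$-screen* with sample size $m\ge0$ is a test $\varphi:\mathcal Y^m\to[0,1]$ such that, for $F,G\in\mathscr D$,

$$\mathbb E_F\varphi\ge\frac34\ \text{ if }\mathsf T(F)\le s,\qquad \mathbb E_G\varphi\le\frac{\delta}{4\delta+\mathsf T(G)-v}\ \text{ if }\mathsf T(G)\ge v.$$

Let $N(s,v,\delta)$ be the smallest possible sample size, or $\infty$ if no screen exists. The *screening cost* is

$$\Gamma(\delta)=\sup\,(v-s)\,N(s,v,\delta).$$

The supremum is over $v\in V$ and $s\le v-\delta$ for which $\{\mathsf T\le s\}$ is non-empty, with $\sup\emptyset=0$.

Here $\varphi$ is the probability of discarding a treatment when a standard of value $v$ is available. The product $(v-s)N$ is the welfare lost while testing a treatment of value $s$. The second requirement keeps the expected loss from discarding a good treatment below $\delta$ per individual.

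Put

$$\psi(x)=\inf_{\delta>0}\{x\delta+\Gamma(\delta)\},\qquad x\ge0.$$

This function is concave and non-decreasing, with $\psi(0)=0$. The infimum in (1) equals $K\psi(n/K)$.

## 3 The descending threshold policy and regret bounds

Fix $\delta>0$. Let the grid $\mathcal G$ consist of the smallest point of $V$ in each interval $[j\delta,(j+1)\delta)$ that meets $V$. The policy uses a stopping time $\tau_{i,v}$ for each treatment $i$ and each $v\in\mathcal G$. Stopping is evidence that the treatment is worth less than $v$. Lemma B.2 constructs these stopping times from screens.

> **Descending threshold policy.**
>
> 1. For every $v\in\mathcal G$, run $\tau_{i,v}$ on the outcomes of treatment $i$. Whenever it stops, record a *strike* against $i$ at level $v$, and restart it on the subsequent outcomes with fresh randomization.
> 2. The index of $i$ is $(v,-k)$, where $v$ is the lowest level at which $i$ has a strike and $k\le\infty$ is the number of strikes at that level. Without strikes the index is $(\infty,0)$.
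> 3. Assign a treatment whose index is lexicographically largest.

All levels use the same outcomes. Counting strikes allows a good treatment to recover from a false rejection, which matters when $V$ has gaps.

**Theorem 3.1.** *For every $\mathscr D$ and $\mathsf T:\mathscr D\to[0,1]$, and every $\delta$ with $\Gamma(\delta)<\infty$, the descending threshold policy satisfies*

$$\sup\mathbb ER_n\le4n\delta+96K\Gamma(\delta).$$

*In particular, $R^*(n,K)\le96K\psi(n/K)$.*

The next theorem shows that no policy improves on this by more than a constant.

**Theorem 3.2.** *If $\mathscr D$ is dominated, then $R^*(n,K)\ge K\psi(n/K)/2000$ for every $\mathsf T:\mathscr D\to[0,1]$, every $n\ge1$ and every $K\ge2$.*

By concavity of $\psi$, the two theorems imply that in every dominated model

$$R^*(n,K)\asymp K\,R^*(\lceil n/K\rceil,2)\qquad\text{for }n\ge K.$$

**Remark 3.3.** Domination is used only to apply a minimax theorem. For an undominated class, Theorem 3.1 still applies, and Theorem 3.2 gives a lower bound from each dominated subclass.

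**Remark 3.4.** If $\Psi(n)=K\psi(n/K)$ is unbounded, the horizon need not be known. Let $n_j$ be the largest integer with $\Psi(n_j)\le2^j\Psi(1)$. Restart the policy in epochs of lengths $n_0,n_1,\dots$, tuned so that epoch $j$ has regret at most $100\Psi(n_j)$. If $n$ lies in epoch $j$, then $\Psi(n)\ge2^{j-1}\Psi(1)$, so the regret up to $n$ is at most $400\Psi(n)$. By Jensen's inequality the same bound holds for an independent random horizon with mean $n$, as considered by KPV.

### 3.1 Regret and estimation risk

Let $\mathcal E(m)=\inf_{\hat{\mathsf T}}\sup_{F\in\mathscr D}\{\mathbb E_F(\hat{\mathsf T}-\mathsf T(F))^2\}^{1/2}$ be the minimax risk with $m$ observations. Call a positive sequence $\varepsilon(m)$ *regular* if there are $a\in(0,1)$ and $B\ge1$ such that

$$\varepsilon(l)\le B(m/l)^a\varepsilon(m)\qquad\text{for all }1\le l\le m.$$

Every sequence $m^{-a}(1+\log m)^b$ with $0\le a<1$ is regular.

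**Theorem 3.5.** *Let $n\ge K$ and $m=\lceil n/K\rceil$.*

1. *If $\mathscr D$ is dominated, then $R^*(n,K)\ge c\,n\,\mathcal E(m)$.*
2. *If $\mathcal E\le\varepsilon$ for a regular sequence $\varepsilon$, then $R^*(n,K)\le C\,n\,\varepsilon(m)$, where $C$ depends only on $\varepsilon$.*
3. *If $\mathscr D$ is dominated and $K$ is fixed, then $R^*(n,K)=o(n)$ if and only if $\mathcal E(m)\to0$. Moreover, $R^*(n,K)=O(\sqrt n)$ if and only if $\mathcal E(m)=O(m^{-1/2})$.*

KPV's Lipschitz and measurability assumptions give $\mathcal E(m)=O(m^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Part 3 replaces them by a necessary and sufficient condition.

### 3.2 Treatment-specific models

Now let $F^i$ belong to its own class $\mathscr D_i$. Define $V$ from the union of these classes, and let $R^*(n)$ be the minimax regret over $\mathscr D_1\times\dots\times\mathscr D_K$.

Call a stopping time $\tau$, possibly infinite, *$(i,v,\delta)$-safe* if

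$$\mathbb P_G(\tau<\infty)\le\frac\delta{4\delta+\mathsf T(G)-v}\qquad\text{for all }G\in\mathscr D_i\text{ with }\mathsf T(G)\ge v.$$

Define

$$C_i(v,\delta,n)=\inf_{\tau\text{ safe}}\ \sup_{F\in\mathscr D_i:\,\mathsf T(F)\le v-\delta}(v-\mathsf T(F))\,\mathbb E_F(\tau\wedge n),$$

$$\Phi(n)=\inf_{\delta>0}\Big\{n\delta+\sup_{v\in V}\sum_{i=1}^KC_i(v,\delta,n)\Big\}.$$

**Theorem 3.6.** *We always have $R^*(n)\le12\,\Phi(n)$. If $K\ge2$, each $\mathscr D_i$ is dominated, and each $\mathsf T(\mathscr D_i)$ is dense in $[0,1]$, then $R^*(n)\ge\Phi(n)/48$.*

The supremum stands outside the sum. Thus the costs of different treatments add up only when they are incurred against the same standard.

## 4 Allocation with covariates

Individual $t$ now has a covariate $X_t$, observed before the assignment. The covariates are i.i.d. with a fixed law $P$. Each treatment has a conditional outcome distribution $F^i(\cdot\mid x)$ in a common class $\mathscr M$ of Markov kernels. We assume that

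$$f_F(x)=\mathsf T(F(\cdot\mid x))\in[0,1]$$

is measurable for each $F\in\mathscr M$, and write $f_i=f_{F^i}$. As in KPV, the regret is $\sum_{t\le n}[\max_if_i(X_t)-f_{\pi_t}(X_t)]$. Let $R^*_P(n,K)$ be its minimax expectation.

The minimax $L^1$ risk, based on $m$ observations from $P\otimes F$, is

$$\mathcal E_1(m)=\inf_{\hat f}\sup_{F\in\mathscr M}\mathbb E\int|\hat f-f_F|\,dP.$$

A policy changes the covariate distribution among those who receive a given treatment. The following assumption, used only where stated, says that an estimation rate survives this change.

**Assumption 4.1.** *There are $a\in(0,1/2]$, $A\ge1$ and $[0,1]$-valued estimators $\hat f_m$ with the following property. For every $F\in\mathscr M$, every $m\ge1$, and every law $Q$ with a bounded density with respect to $P$, a sample of size $m$ from $Q\otimes F$ gives*

$$\mathbb E\int(\hat f_m-f_F)^2dQ\le A^2m^{-2a}.$$

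**Theorem 4.2.** *For every $m\ge1$, $R^*_P(n,K)\le Km+Kn\,\mathcal E_1(m)$. Under Assumption 4.1, $R^*_P(n,K)\le CAK^{a+1/2}n^{1-a}$.*

## 5 Lower bounds on maximal regret with covariates

Lower bounds with covariates are usually proved by constructing small perturbations inside a particular function class. We instead draw both treatments from a common posterior, which is possible in any model. We call $\mathscr M$ dominated if $\{P\otimes F:F\in\mathscr M\}$ is dominated.

**Theorem 5.1.** *Let $\mathscr M$ be dominated and $K\ge2$.*

1. *For every $n\ge1$,*
$$R_P^*(n,K)\ge c\,\frac{n\,\mathcal E_1(n)}{\log(2/\mathcal E_1(n))},$$
*where the right side is zero if $\mathcal E_1(n)=0$. Hence, for fixed $K$, $R_P^*(n,K)=o(n)$ if and only if $\mathcal E_1(m)\to0$.*
2. *Suppose that Assumption 4.1 holds and that $\mathcal E_1(m)\ge A'm^{-a}$ for some $A'>0$ and all $m\ge1$. Then $R_P^*(n,K)\asymp n^{1-a}$, with constants depending only on $A$, $A'$ and $K$.*

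We apply this to KPV's model. Let $P$ be uniform on $[0,1]^d$, and fix $L>0$ and $\gamma\in(0,1]$. For a class $\mathscr D$ of distribution functions on $\mathbb R$, let $\mathscr M$ consist of the kernels with values in $\mathscr D$ that satisfy

$$\|F(\cdot\mid x)-F(\cdot\mid x')\|_\infty\le L\|x-x'\|^\gamma.$$

**Corollary 5.2.** *In this model, suppose that $\mathscr D$ is convex and dominated and that $\mathsf T:\mathscr D\to[0,1]$ is Borel for $\|\cdot\|_\infty$. For fixed $K\ge2$, $R_P^*(n,K)=o(n)$ if and only if $\mathsf T$ is uniformly continuous on $(\mathscr D,\|\cdot\|_\infty)$.*

**Remark 5.3.** The logarithm in Theorem 5.1 cannot be removed. Let $P$ be uniform on a set of $S=4^n$ points, one of which is an unknown point $\theta$. The outcome at $x$ is $(x,U)$, where the random set $U$ contains $\theta$ and contains each other point independently with probability $1/2$. Let $\mathsf T$ indicate that the first coordinate belongs to the second almost surely. Then $f_F(x)=1\{x=\theta\}$.

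Call $x$ a candidate if it belongs to every observed set. After $n$ observations, at least two candidates remain with probability at least $1/2$. The uniform prior therefore gives $\mathcal E_1(n)\ge1/(2S)$, while the zero estimator gives $\mathcal E_1(n)\le1/S$.

For $K=2$, assign each treatment $m=\lceil\log_2n\rceil$ times. Afterwards, choose a treatment for which $x$ is a candidate, if there is one. The regret is at most $(2/S)(2m+n2^{-m})=O(\mathcal E_1(n)\log n)$. Since $\log(2/\mathcal E_1(n))\asymp n$, the lower bound is tight here up to a factor of order $\log\log(2/\mathcal E_1(n))$.

## A Minimax regret for some functionals

Let $h^2(F,G)=1-\int\sqrt{dF\,dG}$, and define the Hellinger modulus

$$\omega(\eta)=\sup\{|\mathsf T(F)-\mathsf T(G)|:F,G\in\mathscr D,\ h(F,G)\le\eta\}.$$

**Corollary A.1.** *Suppose that $\mathscr D$ is convex and dominated and that all sets $\{\mathsf T\le s\}$ and $\{\mathsf T\ge s\}$ are convex. Then, with universal constants,*

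$$R^*(n,K)\asymp n\,\omega\big(\sqrt{K/n}\big)\qquad\text{for }n\ge K.$$

The convexity condition on $\mathsf T$ holds for quantiles, expected utilities, the equally distributed equivalent incomes of Atkinson and Kolm, and additive poverty measures with a fixed poverty line.

**Example A.2 (The lowest outcome).** Let $\mathscr D$ consist of the uniform distributions on $[\theta,2]$ for $\theta\in[0,1]$. The functionals $\theta$ and $1-\theta$ have the same estimation risk. Nevertheless, for $n\ge K$,

$$R^*(n,K)\asymp K\ \text{ if }\mathsf T=\theta,\qquad R^*(n,K)\asymp K\log(2n/K)\ \text{ if }\mathsf T=1-\theta.$$

In both cases $\Gamma(\delta)\ge1$ for $\delta\le1$, so $\psi(1)\ge1$. Write $\Delta=v-s$.

For $\mathsf T=\theta$, discard if one of $\lceil3/\Delta\rceil$ outcomes is below $v$. This never happens if $\theta\ge v$, and it has probability at least $1-e^{-3/2}>3/4$ if $\theta\le s$. Hence $\Gamma\le4$.

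For $\mathsf T=1-\theta$, discard if all of $\lceil2\Delta^{-1}\log(4+1/\delta)\rceil$ outcomes are at least $1-s$. This is certain if $\mathsf T\le s$, and has probability at most $\delta/(4\delta+1)$ if $\mathsf T\ge v$. Conversely, take $s=0$ and $v=1/2$. Comparing the densities with $\mathsf T=0$ and $\mathsf T=1$ shows that a screen of size $m$ satisfies $(3/4)2^{-m}\le2\delta$. Thus $\Gamma(\delta)\asymp\log(1/\delta)$ for $\delta\le1/4$, and (1) gives both claims.

**Example A.3 (Concentration).** Let $\mathsf T$ be the continuous Herfindahl index $\int p^2$, rescaled to $[0,1]$. Let the density $p$ on $[0,1]$ range over a Hölder ball of smoothness $\beta>0$ and sufficiently large radius. Then $\mathcal E(m)\asymp m^{-a}$ with $a=\min\{1/2,\,4\beta/(4\beta+1)\}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). Theorem 3.5 gives $R^*(n,K)\asymp K^an^{1-a}$ for $n\ge K$, with constants depending on the ball.

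## B Proofs

We use the following consequence of the minimax theorem of Fan (1953). If $\mathcal C$ is compact and convex and the real functions $\ell_F$ are convex and lower semicontinuous, then

$$\min_{\varphi\in\mathcal C}\sup_F\ell_F(\varphi)=\sup_\mu\min_{\varphi\in\mathcal C}\int\ell_F(\varphi)\,\mu(dF),\tag{2}$$

where $\mu$ ranges over finitely supported priors. In a dominated model the tests based on $m$ observations form a weak-$*$ compact convex subset of $L^\infty$, and $\varphi\mapsto\mathbb E_F\varphi$ is weak-$*$ continuous.

### B.1 Proof of Theorem 3.1

The first lemma allows treatment-specific classes.

**Lemma B.1.** *Suppose that, for all $i$, all $v\in\mathcal G$ and all $F,G\in\mathscr D_i$,*

$$\mathbb P_G(\tau_{i,v}<\infty)\le\tfrac13(2+u/\delta)^{-3}\quad\text{if }u=\mathsf T(G)-v\ge0,\tag{3}$$

$$(v-\mathsf T(F))\,\mathbb E_F(\tau_{i,v}\wedge n)\le c_i(v)\quad\text{if }\mathsf T(F)\le v-\delta,$$

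*where $c_i(v)\ge0$. Then the descending threshold policy has expected regret at most $4n\delta+3\max_{v\in\mathcal G}\sum_ic_i(v)$.*

*Proof.* Fix a best treatment $*$, with value $\mathsf T^*$. Let $v_0>v_1>\cdots$ be the grid points not exceeding $\mathsf T^*$, and set $u_j=\mathsf T^*-v_j$. By construction of the grid, $u_0<\delta$ and $u_j\ge(j-1)\delta$. Hence $q_j=\frac13(2+u_j/\delta)^{-3}$ satisfies

$$\sum_{j\ge0}q_j\le\frac13\Big(\frac18+\sum_{j\ge1}\frac1{(j+1)^3}\Big)<\frac19,\qquad\sum_{j\ge1}u_jq_j\le\frac\delta3\sum_{j\ge1}\frac1{(j+1)^2}<\frac\delta4.\tag{4}$$

Let $k_j$ be the number of strikes at level $v_j$ along the entire infinite outcome sequence of $*$. Then $\mathbb P(k_j\ge l)\le q_j^l$. Let $J$ be the largest $j$ with $k_j\ge1$, or $0$ if there is none. By (4),

$$\mathbb Eu_J\le\frac{5\delta}4,\qquad\mathbb Ek_J\le\sum_j\frac{q_j}{1-q_j}\le\frac18.$$

The index of $*$ never falls below $(v_J,-k_J)$. Therefore no other treatment is assigned after it has received $k_J+1$ strikes at level $v_J$.

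Condition on the outcomes and randomization of $*$, which are independent of those of the other treatments. If $\Delta_i\ge2u_J+\delta$, then $v_J-\mathsf T(F^i)=\Delta_i-u_J\ge\max(\delta,\Delta_i/2)$. Moreover, $S_i$ is bounded by a sum of $k_J+1$ copies of $\tau_{i,v_J}\wedge n$. The conditional expectation of $\Delta_iS_i$ is thus at most $2(k_J+1)c_i(v_J)$.

The remaining treatments together contribute at most $n(2u_J+\delta)$. Summing and taking expectations proves the lemma. ∎

**Lemma B.2.** *Let $\Gamma=\Gamma(\delta)<\infty$. For every $v\in V$ there is a stopping time $\tau_v$ that satisfies (3) on $\mathscr D$ and has $\mathbb E_F\tau_v\le32\Gamma/(v-\mathsf T(F))$ whenever $\mathsf T(F)\le v-\delta$.*

*Proof.* Let $D=\{v-\mathsf T(F):F\in\mathscr D\}$. If $D\cap[\delta,\infty)$ is empty, take $\tau_v=\infty$. Otherwise put

$$g_0=0,\qquad g_1=\inf(D\cap[\delta,\infty)),\qquad g_{j+1}=\inf(D\cap[2g_j,\infty))\quad(j\ge1),$$

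for as long as these sets are non-empty. The sequence is finite. Each $v-g_j$ lies in $V$, and $g_j-g_{j-1}\ge\max(\delta,g_j/2)$. Hence there is a $(v-g_j,\,v-g_{j-1},\,\delta)$-screen $\varphi_j$ of size $m_j\le2\Gamma/g_j$.

For each $j\ge1$, apply $\varphi_j$ to consecutive blocks of $m_j$ outcomes. Let a random walk, started at zero, move up by one if the screen discards and down by one otherwise. Define $\tau_v$ as the number of outcomes observed when one of these walks first reaches $4$.

Suppose $\Delta=v-\mathsf T(F)\ge\delta$. Then $g_j\le\Delta<2g_j$ for some $j$. Walk $j$ has drift at least $1/2$, so it reaches $4$ after at most $8$ blocks in expectation. Thus $\mathbb E_F\tau_v\le16\Gamma/g_j\le32\Gamma/\Delta$.

Suppose $\mathsf T(G)=v+u$ with $u\ge0$. Walk $j$ moves up with probability $p\le\delta/(4\delta+u+g_{j-1})$. Since $g_{j-1}\ge(j-1)\delta$, it ever reaches $4$ with probability

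$$\Big(\frac p{1-p}\Big)^4\le(2+j+u/\delta)^{-4}.$$

Summing over $j\ge1$ and comparing with an integral gives (3). ∎

Theorem 3.1 follows by taking $\tau_{i,v}=\tau_v$ and $c_i(v)=32\Gamma(\delta)$ in Lemma B.1. ∎

### B.2 Proof of Theorem 3.2

Let $R>R^*(n,K)$, and let $\pi$ have maximal expected regret at most $R$. Relabelling the treatments by a uniform random permutation preserves this bound, so we may assume that $\pi$ is symmetric.

Set $\delta=128R/n$ and fix a pair $(s,v)$ in the definition of $\Gamma(\delta)$. Write

$$\Delta=v-s,\qquad\mathscr D_-=\{\mathsf T\le s\},\qquad\mathscr D_+=\{\mathsf T\ge v\},\qquad m=\Big\lfloor\frac{64R}{K\Delta}\Big\rfloor\le\frac n4.$$

If $\mathscr D_+$ is empty then $N(s,v,\delta)=0$, so assume it is non-empty. We construct a screen of size $29m$.

Given $m$ observations, use them as the first outcomes of treatment 1. Simulate treatments $2,\dots,K$ from a specified prior. Run $\pi$ until it finishes or requests outcome $m+1$ of treatment 1, and discard in the first case. This is a randomized test with $m$ observations, and it discards with probability $\mathbb P(S_1\le m)$. We use two choices of prior.

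**Step 1: Protecting treatments far above $v$.** Fix $H\in\mathscr D$ with $|\mathsf T(H)-v|\le\delta/2$. Let $\mu$ be a finitely supported prior on $\mathscr D_-$. Set $F^2=H$ and draw $F^3,\dots,F^K$ independently from $\mu$.

If also $F^1\sim\mu$, then treatments $1,3,\dots,K$ are exchangeable and each has gap at least $\Delta/2$. Hence $\mathbb ES_1\le4R/(K\Delta)$, and Markov's inequality gives $\mathbb P(S_1\ge m+1)\le1/16$.

If $F^1=G$ with $u=\mathsf T(G)-v>\delta$, then every other treatment has gap at least $u/2$. On $\{S_1\le m\}$ the regret is at least $3nu/8$, so $\mathbb P(S_1\le m)\le\delta/u$.

The tests satisfying this last bound for all such $G$ form a convex weak-$*$ compact set that does not depend on $\mu$. By (2), there is a single test $\varphi_A$ with

$$\mathbb E_F\varphi_A\ge\tfrac{15}{16}\ \text{ on }\mathscr D_-,\qquad\mathbb E_G\varphi_A\le\min(1,\delta/u)\ \text{ on }\mathscr D_+.$$

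**Step 2: Protecting treatments close to $v$.** Let $\mu$ be as before and let $\lambda$ be a finitely supported prior on $\mathscr D_+$. Draw $F^2\sim\lambda$ and $F^3,\dots,F^K\sim\mu$ independently.

If $F^1\sim\mu$, then $\mathbb ES_1\le2R/(K\Delta)$, so $\mathbb P(S_1\le m)\ge31/32$.

If $F^1\sim\lambda$, then treatments 1 and 2 are exchangeable. When both are assigned at most $m$ times, the regret is at least $n\Delta/2$. Therefore

$$2\,\mathbb P(S_1\le m)\le1+\mathbb P(S_1\le m,\,S_2\le m)\le1+\frac{2R}{n\Delta}\le\frac{65}{64}.$$

The two discarding probabilities differ by at least $59/128>0.46$. Apply (2) to the losses $\mathbb E_G\varphi-\mathbb E_F\varphi$, indexed by $(F,G)\in\mathscr D_-\times\mathscr D_+$. Their average depends only on the marginals of the prior. We obtain a test $\varphi$ with

$$\inf_{\mathscr D_-}\mathbb E_F\varphi-\sup_{\mathscr D_+}\mathbb E_G\varphi\ge0.46.$$

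Run $\varphi$ on 28 independent samples, and discard if the fraction of discards exceeds the midpoint of this gap. By Hoeffding's inequality, the resulting test $\varphi_B$ has both error probabilities at most $\exp(-56\cdot0.23^2)<1/16$.

**Step 3: Combining the tests.** Run $\varphi_A$ and $\varphi_B$ on disjoint samples and discard if both do. On $\mathscr D_-$ this has probability at least $(15/16)^2>3/4$. On $\mathscr D_+$ it has probability at most

$$\tfrac1{16}\min(1,\delta/u)\le\frac\delta{4\delta+u}.$$

Hence $\Delta N(s,v,\delta)\le29m\Delta\le1856R/K$. It follows that $n\delta+K\Gamma(\delta)\le1984R$. Let $R\downarrow R^*(n,K)$. ∎

### B.3 Proof of Theorem 3.5

**Part 1.** Fix $\delta$ with $\Gamma=\Gamma(\delta)<\infty$, and put $r_l=\delta+256\Gamma/l$. We show that $\mathcal E(m)\le Cr_m$. This gives $m\mathcal E(m)\le C\psi(m)$, and the claim then follows from Theorem 3.2 and $\psi(m)\le2\psi(n/K)$.

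With $l$ observations, let $\hat{\mathsf T}_l$ be the largest $v\in\mathcal G$ such that $\tau_w>l$ for all grid points $w\le v$. It exists because $\tau_{\min V}=\infty$.

By (4), $\mathbb P_F(\hat{\mathsf T}_l\le\mathsf T(F)-\delta)<1/9$. If $\hat{\mathsf T}_l\ge\mathsf T(F)+r_l$, then $\tau_v>l$ for the smallest grid point $v\ge\mathsf T(F)+r_l$. By Lemma B.2 this has probability at most $32\Gamma/(lr_l)\le1/8$. Thus $\mathbb P_F(|\hat{\mathsf T}_l-\mathsf T(F)|\ge r_l)\le1/4$.

To control the second moment, we combine medians by the method of Lepskii (1990). For $0\le j\le J=\lfloor\log_2m\rfloor$, let $M_j$ be a median of $2^j$ independent copies of $\hat{\mathsf T}_{\lfloor m2^{-j}\rfloor}$. Let $I_j$ be the closed interval with centre $M_j$ and radius $2^{j+1}r_m$. By Hoeffding's inequality, $I_j$ misses $\mathsf T(F)$ with probability at most $\exp(-2^j/8)$.

Take the smallest $j$ for which $I_j\cap\dots\cap I_J$ is non-empty. Report the midpoint of this intersection, truncated to $[\min V,\max V]$. If $I_j,\dots,I_J$ all contain $\mathsf T(F)$, the error is at most $2^{j+2}r_m$.

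A screen between two non-empty sets needs at least one observation, so $\operatorname{diam}V\le\delta+\Gamma\le2^{J+1}r_m$. This bounds the error when $I_J$ misses. The mean squared error is therefore at most

$$16r_m^2+\sum_{j=0}^J4^{j+3}r_m^2\exp(-2^j/8)\le Cr_m^2.$$

**Part 2.** Let $\Delta=v-s=x\delta$ with $x\ge1$, and suppose $\mathcal E(l)\le\Delta/32$. Choose an estimator with risk at most $\Delta/16$, and discard if it is below $v-\Delta/2$. By Chebyshev's inequality, the error probability is at most $1/64$ on $\{\mathsf T\le s\}$, and at most $\Delta/(64(\Delta+2u))$ if $\mathsf T(G)=v+u\ge v$.

Repeat this $2j$ times, with $j=\lceil1+\log x\rceil$, and discard if at least $j$ repetitions do. An error probability $q$ becomes at most $(4q)^j$. Since $16^j\ge4x$ and $4\delta+u\le4(\Delta+2u)$, the result is a screen. Hence

$$N(s,v,\delta)\le2(2+\log x)\,l.\tag{5}$$

Now take $\delta=32B\varepsilon(m)$. By regularity, $l=\lceil mx^{-1/a}\rceil$ satisfies $\mathcal E(l)\le\Delta/32$. Also $x\le1/\delta\le m^a/(32\varepsilon(1))$. Since $a<1$, (5) gives

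$$\Delta N(s,v,\delta)\le2\delta(2+\log x)(x+mx^{1-1/a})\le Cm\delta,$$

with $C$ depending only on $\varepsilon$. Apply Theorem 3.1.

**Part 3.** If $\mathcal E(m)\to0$, then (5) shows that $\Gamma(\delta)<\infty$ for every $\delta$. Theorem 3.1 then gives $R^*(n,K)=o(n)$. The other implications follow from Parts 1 and 2. ∎

### B.4 Proof of Theorem 3.6

For the upper bound, let $\tau_{i,v}$ run four copies of a nearly optimal safe stopping time in succession. It stops with probability at most $(4+u/\delta)^{-4}$ when $\mathsf T(G)=v+u\ge v$, so (3) holds. Its cost is at most four times the original cost. Lemma B.1 gives $R^*(n)\le12\Phi(n)$.

For the lower bound, let $\pi$ have maximal expected regret at most $R>0$, and put $\delta=32R/n$. Fix $v\in[\delta,1]$ and write $C_i=C_i(v,\delta,n)$. For $v<\delta$ all these costs vanish.

In the definition of $C_i$ we may restrict to stopping times with values in $\{0,\dots,n-1,\infty\}$. Represent such a time by the increasing sequence of tests $\varphi_l=\mathbb P(\tau\le l\mid Y_1,\dots,Y_l)$, $l<n$. The safe sequences form a convex weak-$*$ compact set, and $\mathbb E_F(\tau\wedge n)=\sum_{l<n}(1-\mathbb E_F\varphi_l)$. If $C_i>0$, then (2) gives a prior $\mu_i$ on $\{F\in\mathscr D_i:\mathsf T(F)\le v-\delta\}$ such that

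$$\int(v-\mathsf T(F))\,\mathbb E_F(\tau\wedge n)\,\mu_i(dF)\ge C_i/2\qquad\text{for every safe }\tau.\tag{6}$$

Fix $j\in\{1,2\}$. For each $i\ne j$ with $C_i>0$, draw $F^i\sim\mu_i$ independently. Give every other treatment, including $j$, a fixed distribution with value in $[v-\delta/2,\,v-\delta/4]$.

For a randomly drawn treatment $i$, let $\tau_i=S_i$ if $S_i\le n/2$, and $\tau_i=\infty$ otherwise. With the other treatments simulated, $\tau_i$ is a randomized stopping time for the outcomes of $i$, as in Section B.2. It is safe: if $F^i$ is replaced by $G$ with $\mathsf T(G)=v+u\ge v$, then

$$\mathbb P_G(\tau_i<\infty)\le\frac{2R}{n(u+\delta/4)}=\frac\delta{4\delta+16u}.$$

Under the priors, $\Delta_i\ge(v-\mathsf T(F^i))/2$ and $\tau_i\wedge n\le2S_i$. Thus (6) gives $R\ge\sum_{i\ne j}C_i/8$. Adding the bounds for $j=1$ and $j=2$ yields $\sum_iC_i\le16R$. Hence $\Phi(n)\le48R$. ∎

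### B.5 Proof of Theorem 4.2

For the first bound, assign each treatment $m$ times and afterwards choose the largest estimate. The loss at $x$ is at most $\sum_i|\hat f_i(x)-f_i(x)|$.

For the second, use epochs $\ell=0,1,\dots$ of length $2^\ell$. Put

$$\sigma_\ell^2=2A^2(K2^{-\ell})^{2a},\qquad\eta_\ell=\sqrt K/\sigma_\ell.$$

Let $g_i^\ell$ be the estimate of $f_i$ from epoch $\ell-1$, or zero if there are no such data. In epoch $\ell$, fix a maximizer of $g^\ell_i(x)$ at each $x$. Assign every other treatment with probability

$$p_i^\ell(x)=\frac1{K+\eta_\ell(\max_jg_j^\ell(x)-g_i^\ell(x))},$$

and give the remaining probability, which is at least $1/K$, to the maximizer.

Given the past, treatment $i$ receives a binomial number $B_i$ of individuals, with success probability $w_i=\int p_i^\ell dP$. Their covariates are i.i.d. with density $p_i^\ell/w_i$. Assumption 4.1, the bound $\mathbb E(B_i+1)^{-1}\le(2^\ell w_i)^{-1}$ and Jensen's inequality show that

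$$U_\ell=\int\sum_ip_i^\ell(g_i^{\ell+1}-f_i)^2dP$$

has conditional expectation at most $2A^22^{-2a\ell}\sum_iw_i^{1-2a}\le\sigma_\ell^2$.

For a randomized assignment rule $q$, let $D(q)=\int\sum_iq_i(\max_jf_j-f_i)\,dP$. Define $D_\ell(q)$ in the same way from $g^\ell$. We claim that, for all $q$,

$$D(q)\le2D_\ell(q)+\xi_\ell,\qquad D_\ell(q)\le2D(q)+\xi_\ell,\tag{7}$$

where $\xi_0=1$ and $\xi_{\ell+1}=\xi_\ell/4+K/(4\eta_\ell)+16\eta_\ell U_\ell$.

This is clear for $\ell=0$. Assume it for $\ell$, and use $|z|\le(16\eta_\ell p_i^\ell)^{-1}+4\eta_\ell p_i^\ell z^2$ to obtain

$$W(q):=\int\sum_iq_i|g_i^{\ell+1}-f_i|\,dP\le\frac K{16\eta_\ell}+\frac{D_\ell(q)}{16}+4\eta_\ell U_\ell\le\frac{D(q)}8+\frac{\xi_{\ell+1}}4.$$

Let $q^*$ be optimal for $f$ and let $\hat q$ be optimal for $g^{\ell+1}$. The inequality $D(q)\le D_{\ell+1}(q)+W(q)+W(q^*)$ gives the first half of (7) for $\ell+1$. In particular $D(\hat q)\le\xi_{\ell+1}$. The inequality $D_{\ell+1}(q)\le D(q)+W(q)+W(\hat q)$ then gives the second half.

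Since $\sigma_\ell\le\sqrt2\,\sigma_{\ell+1}$, induction gives $\mathbb E\xi_\ell\le40\sqrt K\sigma_\ell$. Also $D_\ell(p^\ell)\le K/\eta_\ell$, so $\mathbb ED(p^\ell)\le42\sqrt K\sigma_\ell$. Multiply by $2^\ell$ and sum over $\ell\le\log_2n$. ∎

### B.6 Proof of Theorem 5.1

Let $\pi$ have maximal expected regret at most $R$ at horizon $n$. Let $F$ have a finitely supported prior $\mu$. Given $F$, let $W_1,W_2,\dots$ be i.i.d. from $P\otimes F$, and let $X\sim P$ be independent. Define

$$Z=f_F(X),\qquad M_k=\mathbb E[Z\mid X,W_1,\dots,W_k],\qquad w(k)=\mathbb E|Z-M_k|.$$

Let $b(k)$ be the Bayes $L^1$ risk with $k$ observations. It is non-increasing, $b(k)\le1/2$, and $b(k)\le w(k)\le2b(k)$. Regard estimators as $[0,1]$-valued functions of the sample and of $x$. Their $L^1$ risk is convex and weak-$*$ lower semicontinuous, so (2) gives $\sup_\mu b(k)=\mathcal E_1(k)$.

**Step 1: Two draws from one posterior.** We show that $b(0)\le2R$ and that

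$$w(k)\le\frac{2R}m+2\,\mathbb E|M_{k+m}-M_k|\qquad\text{for }k\ge0,\ 1\le m\le n.\tag{8}$$

Draw $W_1,\dots,W_k$ from their marginal law. Then draw $F^1$ and $F^2$ independently from the posterior. Let treatments $3,\dots,K$ be copies of treatment 2.

At time $t$, reveal $W_1,\dots,W_k$, all covariates up to $X_t$, and conditionally independent outcomes of both treatments for all earlier individuals. This includes everything the policy observes. Let $Z^i=f_i(X_t)$, and let $M^i$ be its conditional mean given this information. The expected loss at time $t$ is at least

$$\mathbb E\max(Z^1,Z^2)-\mathbb E\max(M^1,M^2)=\tfrac12\mathbb E|Z^1-Z^2|-\tfrac12\mathbb E|M^1-M^2|.$$

Jensen's inequality gives $\mathbb E|Z^1-Z^2|\ge w(k)$. The posterior of $(F^1,F^2)$ factorizes, so each $M^i$ updates the common mean $M_k$ with $t-1$ further observations. For $t\le m$, therefore,

$$\mathbb E|M^1-M^2|\le2\,\mathbb E|M_{k+t-1}-M_k|\le2\,\mathbb E|M_{k+m}-M_k|.$$

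Summing over $t\le m$ proves (8). The case $k=0$, $t=1$ gives $b(0)\le2R$.

**Step 2: Variation of the posterior mean.** If $w=w(k)>0$, then

$$\sum_{j=1}^J\mathbb E|M_{k+jm}-M_{k+(j-1)m}|\le w\sqrt{2J\log(2/w)}.\tag{9}$$

This is an entropy bound of the kind used by Neyman (2013). The variable $(2/w)(Z-M_k)_+$ is a probability density bounded by $2/w$. Let $Q_j$ be the measure whose density is its conditional expectation given $X,W_1,\dots,W_{k+jm}$. Then

$$\sum_{j=1}^J KL(Q_j,Q_{j-1})=KL(Q_J,\mathbb P)-KL(Q_0,\mathbb P)\le\log(2/w).$$

The inequalities of Pinsker and Cauchy–Schwarz give $\sum_j\|Q_j-Q_{j-1}\|_1\le\sqrt{2J\log(2/w)}$. Apply the same argument to $(Z-M_k)_-$, multiply both bounds by $w/2$, and add them to obtain (9).

**Step 3: Proof of Part 1.** Suppose $\beta=b(n)>0$, and set $J=\lceil512\log(2/\beta)\rceil$. Average (8) over the starting points $k,k+m,\dots,k+(J-1)m$ and use (9). Since $\beta\le w(k)\le2b(k)$, we obtain

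$$b(k+Jm)\le\frac{2R}m+\frac{b(k)}4\qquad\text{whenever }k+Jm\le n.$$

Let $I\ge0$ be the smallest integer with $n<J2^{I+1}$. For $0\le i<I$, put

$$m_i=\lfloor n/(J2^{i+1})\rfloor\ge n/(J2^{i+2}).$$

Starting from $k=0$, apply the recursion with $m_{I-1},\dots,m_0$ in turn. The total sample size is at most $n$, so

$$\beta\le\sum_{i<I}4^{-i}\frac{2R}{m_i}+4^{-I}b(0)\le\frac{16RJ}n+\frac{4RJ}n.$$

Hence $R\ge cn\beta/\log(2/\beta)$. Taking the supremum over $\mu$ proves the bound. The equivalence follows together with Theorem 4.2.

**Step 4: Proof of Part 2.** Choose $\mu$ with $b(2n)\ge A'n^{-a}/3$. Let $J=\lceil(12A/A')^2\rceil$. Suppose first that $n\ge J$, and put $m=\lfloor n/J\rfloor$.

Assumption 4.1 with $Q=P$ gives $\mathbb E(Z-M_n)^2\le A^2n^{-2a}$. Average (8) over the starting points $n,n+m,\dots,n+(J-1)m$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality yield

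$$\frac{A'n^{-a}}3\le\frac{2R}m+\frac{2An^{-a}}{\sqrt J}.$$

Thus $R\ge A'n^{1-a}/(24J)$. If $n<J$, the same bound follows from $2R\ge b(0)\ge b(2n)$. The matching upper bound is Theorem 4.2. ∎

### B.7 Proof of Corollary 5.2

By Theorem 5.1, it suffices to decide when $\mathcal E_1(m)\to0$.

Suppose $\mathsf T$ is uniformly continuous. Given $\epsilon>0$, choose $\eta>0$ such that $\mathsf T$ changes by at most $\epsilon$ over distances at most $5\eta$. Partition $[0,1]^d$ into finitely many cubes on which every kernel in $\mathscr M$ varies by at most $\eta$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one uniformly over $\mathscr M$, the empirical distribution function in each cube is within $2\eta$ of $F(\cdot\mid x)$ for all $x$ in that cube. Since $\mathscr D$ is dominated, it contains a dense sequence. Report the value of $\mathsf T$ at the first element of this sequence within $3\eta$ of the empirical distribution function, or zero if there is none. On the event above the error is at most $\epsilon$. Hence $\mathcal E_1(m)\to0$.

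Suppose $\mathsf T$ is not uniformly continuous. Then there are $\epsilon>0$ and arbitrarily close pairs $H_0,H_1\in\mathscr D$ whose values differ by at least $\epsilon$. Given $m$, take a partition into at least $2m$ equal cubes. Let $\phi_j:[0,1]^d\to[0,1]$ be Lipschitz, zero outside the interior of cube $j$, and one on the concentric cube of half the side length. If $H_0$ and $H_1$ are close enough, all kernels

$$H_0+\sum_j\sigma_j\phi_j(x)(H_1-H_0),\qquad\sigma_j\in\{0,1\},$$

belong to $\mathscr M$. Draw the $\sigma_j$ independently and uniformly. Each cube contains no observation with probability at least $1/2$. In that case the expected error on its inner cube is at least $\epsilon/2$. Thus $\mathcal E_1(m)\ge2^{-d-2}\epsilon$ for all $m$. ∎

### B.8 Proof of Corollary A.1

Let $F,G\in\mathscr D$ have densities $p,q$, and put $p_\theta=p\cos^2\theta+q\sin^2\theta$ for $\theta\in[0,\pi/2]$. The Cauchy–Schwarz inequality gives $(\sqrt p+\sqrt q)\sin\theta\cos\theta\le\sqrt{p_\theta}$, so $|\partial_\theta\sqrt{p_\theta}|\le|\sqrt q-\sqrt p|$. The path therefore has Hellinger speed at most $h(F,G)$. Dividing it into $\lceil\pi k/2\rceil$ equal parts shows that

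$$\omega(k\eta)\le3k\,\omega(\eta)\qquad\text{for }k\ge1.\tag{10}$$

Let $m=\lceil n/K\rceil$ and $\eta=m^{-1/2}$. By (10), $\omega(\eta)\asymp\omega(\sqrt{K/n})$. Le Cam's two-point bound gives $\mathcal E(m)\ge c\,\omega(\eta/2)\ge c\,\omega(\eta)/6$. The lower bound follows from Theorem 3.5.

For the upper bound we may assume $\omega(\eta)>0$, since otherwise $\mathsf T$ is constant by (10). Put $\delta=12\omega(\eta)$. By (10), distributions whose values differ by at least $y\delta$, with $y\ge1$, are at Hellinger distance at least $4y\eta$.

We use the following fact (Le Cam, 1986, Section 16.4). Two dominated convex classes at Hellinger distance at least $h_0$ can be tested with $l$ observations so that both error probabilities are at most $\exp(-lh_0^2)$.

Fix $(s,v)$ with both hypotheses non-empty, and write $\Delta=v-s=x\delta$. Then $4x\eta\le1$, so $l=\lceil m/x\rceil\le2m/x$. For each $j\ge0$ with $\{\mathsf T\ge s+2^j\Delta\}$ non-empty, test this set against $\{\mathsf T\le s\}$ on the same $l$ observations. The errors are at most $\exp(-16\cdot4^jx)$. Discard if all these tests do.

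On $\{\mathsf T\le s\}$ this has probability at least $3/4$ by a union bound. If $\mathsf T(G)-s\in[2^j\Delta,2^{j+1}\Delta)$, it has probability at most

$$\exp(-16\cdot4^jx)\le\frac1{4+2^{j+1}x}\le\frac\delta{4\delta+\mathsf T(G)-v}.$$

Hence $\Gamma(\delta)\le2m\delta$, and Theorem 3.1 completes the proof. ∎

## References

Abe, N. and P. M. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *Proceedings of ICML*.

Audibert, J.-Y. and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *Proceedings of COLT*.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A 50*, 381–393.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics 23*, 11–29.

Bubeck, S., N. Cesa-Bianchi, and G. Lugosi (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory 59*, 7711–7717.

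Cassel, A., S. Mannor, and A. Zeevi (2018). A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380.

Chen, F., D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu (2024). Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.

Dey, D., S. Bhore, and A. Ghosh (2026). Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics 19*, 633–667.

Even-Dar, E., S. Mannor, and Y. Mansour (2002). PAC bounds for multi-armed bandit and Markov decision processes. *Proceedings of COLT*.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences 39*, 42–47.

Foster, D. J., S. M. Kakade, J. Qian, and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

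Foster, D. J. and A. Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *Proceedings of ICML*.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B 41*, 148–177.

Kock, A. B., D. Preinerstorfer, and B. Veliyev (2018). Functional sequential treatment allocation. arXiv:1812.09408, version of December 2018.

Kock, A. B., D. Preinerstorfer, and B. Veliyev (2020). Functional sequential treatment allocation with covariates. arXiv:2001.10996.

Kock, A. B., D. Preinerstorfer, and B. Veliyev (2022). Functional sequential treatment allocation. *Journal of the American Statistical Association 117*, 1311–1323.

Lattimore, T. and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications 35*, 454–466.

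Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability 26*, 557–567.

Simchi-Levi, D. and Y. Xu (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research 47*, 1904–1931.

Tran-Thanh, L. and J. Y. Yu (2014). Functional bandits. arXiv:1405.2432.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability 2*, 1024–1033.

Yang, Y. (1999). Minimax nonparametric classification. Part I: rates of convergence. *IEEE Transactions on Information Theory 45*, 2271–2284.
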